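\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\SC}{\mathit{SC}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\pd}{\mathit{pd}}

\title{\bf A Short Proof of the $3-\frac2m$ Distortion Bound for Eliminating One Candidate in a Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and $m\ge2$ candidates lie in a metric space. A mechanism that knows the candidates' locations and each voter's favorite candidate must eliminate one candidate. Each voter then pays her distance to the nearest survivor. Chen, Li and Wang showed that their randomized mechanism \textsc{Power-Proportionality} is strategy-proof and has distortion $3-\frac2m$ for the total cost, which is optimal.

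We give a short, self-contained proof. Both properties are derived from one identity satisfied by the selection probabilities. A single use of the AM--GM inequality replaces the $m$-variable maximization in the original argument. The proof also covers elections in which some candidate receives no vote, where the original formula is undefined.
\end{abstract}

\section{Introduction}

In the metric model of social choice, voters and candidates are points of a metric space, and a voter likes a candidate better the closer that candidate is. A \emph{mechanism} chooses a committee from the ballots without seeing where the voters are. Its \emph{distortion} is the largest factor by which the expected cost of its choice can exceed the cost of the best committee.

Chen, Li and Wang \cite{CLW} studied \emph{single-loser} elections, in which the committee consists of all but one of the $m$ candidates. The candidates' locations are public, and each ballot names one candidate. Rules using such ballots are called \emph{single-candidate vote} (\emph{scv}) mechanisms. The main result of \cite{CLW}, Theorem~3.5 there, is that a randomized scv mechanism named \textsc{Power-Proportionality} is strategy-proof and has distortion at most $3-\frac2m$ for the social cost.

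\vspace{2mm}\noindent\textbf{Our Contributions.}

We reprove this theorem for the same mechanism, in every metric space and for every $m\ge2$ (Theorem~\ref{thm:main}).

The proof in \cite{CLW} first bounds the distortion of an arbitrary lottery by a ratio. It then substitutes the mechanism's probabilities, which leads to maximizing
\[
g(\alpha_1,\ldots,\alpha_m)=1+\frac{2\alpha_1\sum_{j=2}^m\alpha_j^{m-1}}{\sum_{j=1}^m\alpha_j^m}
\]
over $\mathbb R_+^m$. The maximum is located by an appeal to differentiation, and that calculation is left to the reader.

Our proof has no optimization step and never substitutes the probabilities. Write $P(W)$ for the probability of committee $W$, and $\pd(W)$ for the cost $W$ would have if every voter sat at the candidate she voted for. The only property of the mechanism that we use is that
\[
P(W)\,\pd(W)^m\quad\text{is the same for all committees } W.
\]
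This \emph{balance identity} lets us compare each committee separately with the optimal one, and the resulting bounds add up to a constant. It also gives strategy-proofness. Since we never divide by a cost or a vote count, the proof needs no separate case when one of them is zero. Table~\ref{tab} compares the two arguments.

\begin{table}[htbp]
\centering
\caption{The steps of the two proofs}\label{tab}
\smallskip\small
\begin{tabular}{|p{3.3cm}|p{5.7cm}|p{5.3cm}|}
\hline
Step & Proof in \cite{CLW} & Proof here\\
\hline
Geometry & partition the voters, prove two estimates, form their ratio & sum one inequality over the voters\\
\hline
The constant $3-\frac2m$ & substitute and maximize $g$ & sum AM--GM over the committees\\
\hline
Unvoted candidates & formula undefined & covered by the same argument\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:con} records two by-products. The mechanism resists coalitions in which every member must strictly gain. The distortion argument, though not strategy-proofness, extends to committees of any size $k\le m-1$, with bound $3-2/\binom mk$. We do not treat the social utility objective, which \cite{CLW} also studies.

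\vspace{2mm}\noindent\textbf{Related Work.}

Distortion is due to Procaccia and Rosenschein \cite{PR}, and its metric version to Anshelevich, Bhardwaj and Postl \cite{ABP}. Feldman, Fiat and Golomb \cite{FFG} study strategy-proof scv mechanisms for choosing one winner. For one winner, Kempe \cite{Kempe} and Gkatzelis, Halpern and Shah \cite{GHS} obtain distortion $3-\frac2m$ from top choices alone. The constant is the same as here, but for $m\ge3$ the problem and the mechanisms are different.

For $m=2$, \textsc{Power-Proportionality} is the proportional-to-squares rule, which Anshelevich and Postl \cite{AP} show to have distortion $2$. In that case our AM--GM step is the familiar $2ab\le a^2+b^2$. Their bound for arbitrary lotteries inspired the ratio bound of \cite{CLW}. Ren and Wang \cite{RW} use the case $m=3$ of the theorem without reproving it. We know of no earlier proof for general $m$ other than that of \cite{CLW}.

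The closest works are \cite{CLW} and that of Anshelevich and Zhu \cite{AZ}, who obtain distortion $3$ by moving voters to their favorite candidates. The mechanism, the projection distance, the lower-bound instance, and the observation that a voter's cost depends only on the chance of losing her favorite all come from \cite{CLW}. Lemma~\ref{lem:proj} is a two-sided form of the triangle-inequality estimates in \cite{AZ,CLW}. Our contribution is the derivation of the theorem from the balance identity.

\section{Model}

We keep the notation of \cite{CLW}. In a metric space $\Omega=(S,d)$, write $d(x,W)=\min_{y\in W}d(x,y)$ for a finite nonempty set $W$. The \emph{candidates} form a public set $M\subseteq S$ of $m\ge2$ points. Each \emph{voter} $i\in N=\{1,\ldots,n\}$ has a private location $x_i\in S$ and submits an \emph{action} $a_i\in M$. The location profile $\mathbf x$ is \emph{consistent} with the \emph{election} $\Gamma=(\Omega,M,\mathbf a)$ if every $a_i$ is a candidate nearest to $x_i$.

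Eliminating $y$ leaves the \emph{committee} $M_y=M\setminus\{y\}$. Let $K=\{M_y:y\in M\}$, so that $|K|=m$. A mechanism assigns to each election a probability distribution $P$ on $K$.

\vspace{2mm}\textbf{The social cost objective.} Committee $W$ costs voter $i$ the amount $d(x_i,W)$. Put $\SC(W)=\sum_{i\in N}d(x_i,W)$ and $\OPT=\min_{W\in K}\SC(W)$. A mechanism has \emph{distortion at most $r$} if
\[
\mathbf E[\SC]:=\sum_{W\in K}P(W)\,\SC(W)\le r\cdot\OPT
\]
for every election and every location profile consistent with it.

\vspace{2mm}\textbf{Strategy-proofness.} A mechanism is \emph{strategy-proof} if, whatever the others submit, a voter who names any one of her nearest candidates cannot lower her expected cost by changing her action.

\section{Mechanisms for Minimum Social Cost}

We first recall why $3-\frac2m$ cannot be improved. The proof of the main theorem, in Sections~\ref{sec:proj} and~\ref{sec:pow}, does not depend on this.

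\subsection{Lower Bound}

\begin{proposition}[\cite{CLW}]
For every $m\ge2$, no randomized scv mechanism has distortion below $3-\frac2m$ over all metric spaces.
\end{proposition}

\begin{proof}
Let the candidates be the leaves of a star with $m$ edges of length $1$, and give each one vote. Some candidate $z$ has $P(M_z)\le\frac1m$. Place the voter for $z$ at the center and every other voter at her candidate. This profile is consistent. The committee $M_z$ costs $1$ and all others cost $3$, so $\mathbf E[\SC]=3-2P(M_z)\ge(3-\frac2m)\OPT$.
\end{proof}

\subsection{Projection Distance}\label{sec:proj}

The \emph{projection distance} of a committee is $\pd(W)=\sum_{i\in N}d(a_i,W)$. If $y$ receives $n_y$ votes, then
\begin{equation}\label{eq:pd}
\pd(M_y)=n_y\,d(y,M_y),\qquad\text{where } d(y,M_y)>0.
\end{equation}
The next lemma is all the geometry we need.

\begin{lemma}\label{lem:proj}
For every consistent location profile and every $W\in K$, we have $|\SC(W)-\pd(W)|\le\OPT$.
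\end{lemma}

\begin{proof}
Let $Z$ be an optimal committee. The triangle inequality and consistency give
\[
|d(x_i,W)-d(a_i,W)|\le d(x_i,a_i)\le d(x_i,Z).
\]
Sum over $i\in N$.
\end{proof}

\subsection{Power-Proportionality Mechanism}\label{sec:pow}

\noindent\textbf{Mechanism} (\textsc{Power-Proportionality}). Given an election, draw the committee from a distribution $P$ on $K$ such that, for some number $c$ depending on the election,
\begin{equation}\label{eq:bal}
P(W)\,\pd(W)^m=c\qquad\text{for all } W\in K.
\end{equation}

If every candidate receives a vote, then \eqref{eq:bal} makes $P(M_y)$ proportional to $n_y^{-m}d(y,M_y)^{-m}$, which is exactly the definition in \cite{CLW}. Otherwise that formula is undefined, while \eqref{eq:bal} says that $c=0$ and that only unvoted candidates are eliminated. The theorem holds however the mechanism chooses among them.

\begin{theorem}[Chen, Li and Wang]\label{thm:main}
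In every metric space and for every $m\ge2$, \textsc{Power-Proportionality} is strategy-proof and has distortion at most $3-\frac2m$ for the social cost.
\end{theorem}

\begin{proof}
\emph{Strategy-proofness.} Suppose a voter gains by moving her vote away from a nearest candidate $y$, and mark the new quantities with primes. Every committee other than $M_y$ contains $y$ and gives her the least possible cost. Hence $P'(M_y)<P(M_y)$, and so $P'(W)>P(W)$ for some $W\ne M_y$. By \eqref{eq:pd}, her move strictly lowers $\pd(M_y)$ and does not lower $\pd(W)$. Then \eqref{eq:bal} gives the contradiction
\begin{equation}\label{eq:sp}
c'=P'(M_y)\,\pd'(M_y)^m<c\le P'(W)\,\pd'(W)^m=c'.
\end{equation}

\emph{Distortion.} Fix a consistent location profile and an optimal committee $Z$. By \eqref{eq:bal}, every $W\in K$ has $P(W)^{1/m}\pd(W)=P(Z)^{1/m}\pd(Z)$. The AM--GM inequality for $P(Z)$ and $m-1$ copies of $P(W)$ therefore gives
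\begin{equation}\label{eq:amgm}
P(W)\,\pd(W)=\bigl(P(Z)\,P(W)^{m-1}\bigr)^{1/m}\pd(Z)\le\frac{P(Z)+(m-1)P(W)}{m}\,\pd(Z).
\end{equation}
Over the $m-1$ committees $W\ne Z$, the numerators on the right add up to
\[
(m-1)P(Z)+(m-1)\bigl(1-P(Z)\bigr)=m-1.
\]
Lemma~\ref{lem:proj} gives $\SC(W)-\OPT\le\pd(W)$ and $\pd(Z)\le2\,\OPT$. Since $\SC(Z)=\OPT$, we conclude that
\[
\mathbf E[\SC]-\OPT\le\sum_{W\ne Z}P(W)\,\pd(W)\le\frac{m-1}{m}\,\pd(Z)\le\Bigl(2-\frac2m\Bigr)\OPT.\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:con}

The proof shows where the exponent $m$ comes from. With an integer exponent $t\ge2$ in \eqref{eq:bal}, the numerators in \eqref{eq:amgm} would add up to $(m-1)P(Z)+(t-1)(1-P(Z))$. The mechanism does not know which committee is $Z$, and $P(Z)$ cancels exactly when $t$ is the number of committees.

\paragraph{Extension.} Each half of the proof gives a little more than the theorem.

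First, no coalition can make all its members strictly better off. Suppose one does, and let $D$ be the set of its members' truthful votes. As before, $P'(M_y)<P(M_y)$ for all $y\in D$. Hence $P'(M_u)>P(M_u)$ for some $u\notin D$, and $\pd'(M_u)\ge\pd(M_u)$ because $u$ loses no vote. The total number of votes for $D$ does not rise, so some $y\in D$ has $\pd'(M_y)\le\pd(M_y)$. As $\pd(M_y)>0$, the contradiction \eqref{eq:sp} follows with $W=M_u$.

Second, Lemma~\ref{lem:proj} and the distortion argument do not use the size of the committees. Let $K$ be any family of $q\ge2$ nonempty subsets of $M$, and use the exponent $q$ in \eqref{eq:bal}. The same lines, with $q$ in place of $m$, give distortion at most $3-\frac2q$. In particular, a committee of size $k$, for $1\le k\le m-1$, can be chosen with distortion at most $3-2/\binom mk$. We claim neither polynomial running time nor strategy-proofness for this extension. Already for $k=2$ and $m=4$, no strategy-proof scv mechanism has bounded distortion \cite[Theorem~1]{RW}.

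\paragraph{Future direction.} The bound $3-2/\binom mk$ counts the committees and ignores how they overlap. We do not know whether it is optimal for $1<k<m-1$.

\end{document}
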